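\documentclass[12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\tmu}{\tilde{\mu}}

\title{A Short Proof of the Runtime Guarantee for the Smart-Restart Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smart-restart mechanism runs a search heuristic with population sizes
$\mu=2,2U,2U^2,\dots$ and gives each run $b\mu^2$ fitness evaluations. Zheng and
Doerr bounded its expected runtime under the assumption that every population
size $\mu\ge\tmu$ solves the problem within $\mu T$ evaluations with probability
at least $p>1-1/U^2$.

We give a short proof of this bound with the same constants. We multiply the
expected cost of each run by the probability that it is started. The three terms
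of the bound then appear directly as three geometric series. The proof also
yields the version of the result for a bounded range of population sizes.

Like the original proof, ours needs $\max\{\tmu,T/b\}\ge 2/U$, which is automatic
when $\tmu$ is at least the initial population size~$2$. The original statement
leaves this condition implicit. We show that it cannot be omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}

An estimation-of-distribution algorithm (EDA) repeatedly samples search points
from a probabilistic model and adjusts the model towards the better samples. Its
population size is hard to choose. With too few samples, random fluctuations
dominate the model updates, an effect called genetic drift and quantified
in~\cite{DZ20tec}. With too many, evaluations are wasted.

One remedy is to try geometrically growing population sizes. Harik and
Lobo~\cite{HL99} did this for genetic algorithms, and Auger and
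Hansen~\cite{AH05} for the CMA-ES. Sch\"onenberger and Beyer~\cite{SB25} study
the best growth factor in a model where success is certain above an unknown
threshold and impossible below it. For EDAs, Doerr~\cite[Section~2.4]{Doe21}
introduced the assumption that all population sizes $\mu\ge\tmu$ succeed within
$\mu T$ evaluations with probability at least $3/4$. He showed that parallel runs
then give an expected runtime of $O(\tmu T\log(\tmu T))$.

The smart-restart mechanism performs the runs one after the other and stops each
after $b\mu^2$ evaluations, the time scale of genetic drift. Doerr and
Zheng~\cite{DZ20} proposed it for the compact genetic algorithm, and Zheng and
Doerr~\cite{ZD23} extended it to general heuristics. The main theorem
of~\cite{ZD23} is an explicit bound on its expected runtime. The only proof we
know is the one given in~\cite{DZ20,ZD23}. It splits the expectation according to
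which run is the first to succeed. This produces a double sum, which is reordered
and evaluated in eight displayed steps.

\textbf{Our contribution:}
We prove the same bound (Theorem~\ref{thm:main}) by counting the cost of each run
once. A run with $\mu\ge\max\{\tmu,T/b\}$ costs at most $(1-p)b\mu^2+p\mu T$ in
expectation, and it is followed by another run with probability at most $1-p$.
Adding up these costs gives the theorem in one displayed calculation. There is no
double sum, and the distribution of the first successful run is not needed.
Success probabilities larger than $p$ are covered directly, whereas the earlier
calculation relies on an implicit comparison with the case that they equal~$p$.
We use only linearity of expectation and the geometric series.

Counting run by run is a standard device in the theory of restarts for Las Vegas
algorithms, a subject that goes back to Luby, Sinclair, and
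Zuckerman~\cite{LSZ93}. The closest argument we know is that of
Scaman~\cite[proof of Theorem~2]{Sca23}. For one fixed algorithm and
geometrically growing cutoffs, he multiplies each full cutoff by the probability
of reaching it. Charging full budgets in our setting would give a weaker bound
than that of Zheng and Doerr. Our observation is that charging
$(1-p)b\mu^2+p\mu T$ instead gives exactly their constants. The split of the runs
at $\max\{\tmu,T/b\}$ is taken from their proof.

Both proofs need $\max\{\tmu,T/b\}\ge 2/U$. This holds whenever $\tmu\ge2$, and
also whenever $\tmu\ge1$ and $U\ge2$. The condition is not stated
in~\cite[Theorem~1]{ZD23}, and without it the bound can fail
(Proposition~\ref{prop:small}).

Sections~\ref{sec:pre} and~\ref{sec:mech} fix the notation and define the
mechanism. Section~\ref{sec:theory} contains the proofs, and
Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

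Let $\calA$ be a randomized search heuristic with a parameter $\mu$ that
maximizes a fixed function $f\colon\{0,1\}^n\to\mathbb{R}$. The heuristic
continues until it is stopped. Its \emph{runtime} is the number of fitness
evaluations up to and including the first evaluation of an optimum, and may be
infinite. As in~\cite{ZD23}, we assume that $\calA$ accepts every parameter value
used below, so we do not round these values. We use the convention $0^0=1$.

\section{The Smart-Restart Mechanism}\label{sec:mech}

Fix an \emph{update factor} $U>1$ and a \emph{budget factor} $b>0$. For
$\ell=1,2,\dots$, the mechanism starts $\calA$ from scratch, with fresh randomness
and parameter value $\mu_\ell=2U^{\ell-1}$. It aborts this run after
$\lfloor b\mu_\ell^2\rfloor$ evaluations.

For the analysis, we stop the whole process when an optimum is first evaluated.
The \emph{cost} of a run is the number of evaluations it performs, and is zero if
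the run is never started. The runtime $R$ of the mechanism is the sum of the
costs of all runs.

\section{Theoretical Analyses}\label{sec:theory}

\subsection{A General Performance Guarantee}

We work under the hypothesis of~\cite{ZD23}.

\medskip
\textbf{Assumption (L):} There are $p\in(0,1]$ and $\tmu,T>0$ such that, for
every $\mu\ge\tmu$, the runtime of $\calA$ with parameter value $\mu$ is at most
$\mu T$ with probability at least~$p$.
\medskip

Throughout, we write
\[
q=1-p\qquad\text{and}\qquad M=\max\{\tmu,T/b\}.
\]
The following is~\cite[Theorem~1]{ZD23} with the condition on $M$ made
explicit.\footnote{We follow the revised arXiv version of~\cite{ZD23}. Earlier
versions have $\tmu T$ in place of the last maximum in~\eqref{eq:bound}. The
authors credit Jesse Geneson with this correction.}

\begin{theorem}\label{thm:main}
Let $U>1$ and $b>0$. Suppose that Assumption~(L) holds with
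$p\in(1-\frac{1}{U^2},1]$ and that $M\ge2/U$. Then $E[R]$ is at most
\begin{equation}\label{eq:bound}
\left(\frac{U^2}{U^2-1}+\frac{qU^2}{1-qU^2}\right)
\max\left\{b\tmu^2,\frac{T^2}{b}\right\}
+\frac{pU}{1-qU}\max\left\{\tmu T,\frac{T^2}{b}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $m$ be the smallest $\mu_\ell$ that is at least $M$. Then $m\le UM$, because
either $m=2$ or the preceding value $m/U$ is less than $M$. The earlier runs have
parameter values $mU^{-j}$ with $j\ge1$, and each costs at most its budget.

A run with $\mu\ge M$ satisfies $\mu\ge\tmu$ and $\mu T\le b\mu^2$. Once started,
it costs at most $b\mu^2$, and with probability at least $p$ it finds an optimum
at cost at most $\mu T$, whatever happened before. So it fails with probability
at most $q$, and its expected cost is at most
$b\mu^2-p(b\mu^2-\mu T)=qb\mu^2+p\mu T$. In particular, the run with $\mu=mU^j$,
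$j\ge0$, is started with probability at most $q^j$. Since $qU\le qU^2<1$, summing
the expected costs of all runs gives
\begin{align*}
E[R]&\le\sum_{j\ge1}bm^2U^{-2j}+\sum_{j\ge0}q^j\bigl(qbm^2U^{2j}+pmTU^j\bigr)\\
&=\frac{bm^2}{U^2-1}+\frac{qbm^2}{1-qU^2}+\frac{pmT}{1-qU}.
\end{align*}
Replacing $m$ by its upper bound $UM$ gives~\eqref{eq:bound}, as the two maxima
there are $bM^2$ and $MT$.
\end{proof}

The three terms are the costs of the runs that come too early, of the later runs
that exceed $\mu T$ evaluations, and of a run that finishes within $\mu T$
evaluations.

\subsection{Bounded Parameter Ranges}

Many runtime results for EDAs hold only up to some largest population size.
Zheng and Doerr treat these with the following assumption.

\medskip
\textbf{Assumption (L$'$):} The statement of Assumption~(L) holds for all $\mu$
with $\tmu\le\mu\le\mu^+$, for some finite $\mu^+$.
\medskip

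Their result for this case~\cite[Theorem~3]{ZD23} follows by dropping terms from
our sum. The last step below, that conditioning on success can only lower the
expected cost, is an idea from the proof of Theorem~3 in the extended version
of~\cite{DZ20}.

\begin{theorem}\label{thm:range}
Let $U>1$ and $b>0$. Suppose that Assumption~(L$'$) holds with
$p\in(1-\frac1{U^2},1]$, that $M\ge2/U$, and that
$\calL=\{\ell\ge1\mid M\le\mu_\ell\le\mu^+\}$ is not empty. Let $A$ be the event
that no run with parameter value at most $\mu^+$ finds an optimum. Then
$\Pr[A]\le q^{|\calL|}$, and $E[R\mid\neg A]$ is at most~\eqref{eq:bound}.
\end{theorem}

\begin{proof}
Each run with index in $\calL$, once started, fails with probability at most $q$.
Hence $\Pr[A]\le q^{|\calL|}<1$. Let $R'$ be the total cost of the runs with
parameter value at most $\mu^+$. The proof of Theorem~\ref{thm:main}, restricted
to these runs, bounds $E[R']$ by~\eqref{eq:bound}. On $A$, all these runs exhaust
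their budgets, so $R'$ takes its largest possible value. On $\neg A$, we have
$R=R'$. Therefore $E[R\mid\neg A]=E[R'\mid\neg A]\le E[R']$.
\end{proof}

If $\calL$ is empty, the result in~\cite{ZD23} allows an exceptional event of
probability one, so there is nothing to prove.

\subsection{The Condition on the Threshold}

The proof in~\cite{ZD23} also uses the inequality $m\le UM$. Since $m\ge2$, this
inequality forces $M\ge2/U$. If $M<2/U$, one can raise $\tmu$ to $2/U$, which
preserves Assumption~(L), and then apply Theorem~\ref{thm:main}. The next result
shows that some adjustment is necessary. Its hypothesis $\tmu T\ge1$ only says
that the time $\mu T$ in Assumption~(L) allows at least one evaluation.

\begin{proposition}\label{prop:small}
Let $f$ be non-constant, $U>1$, and $b,\tmu,T>0$ with $\tmu T\ge1$ and $M<2/U$.
Then there are $p\in(1-\frac1{U^2},1)$ and a heuristic satisfying Assumption~(L)
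for which $E[R]$ exceeds~\eqref{eq:bound}.
\end{proposition}

\begin{proof}
Consider a heuristic that, for $\mu\ge\tmu$, with probability $p$ first evaluates
an optimum in evaluation $\lfloor\mu T\rfloor$, and otherwise never evaluates
one. It satisfies Assumption~(L). As $M<2$, every run that is started fails with
probability exactly $q$. So run $j+1$ is started and fails with probability
$q^{j+1}$, and then it costs $\lfloor4bU^{2j}\rfloor$. Hence
\[
E[R]\ge\sum_{j\ge0}q^{j+1}\lfloor4bU^{2j}\rfloor
\ge\frac{4qb}{1-qU^2}-\frac qp.
\]
Let $q$ increase to $1/U^2$. Then $q/p$ stays bounded, and~\eqref{eq:bound}
equals $(UM)^2qb/(1-qU^2)$ plus bounded terms. Since $(UM)^2<4$, the difference
between $E[R]$ and~\eqref{eq:bound} tends to infinity.
\end{proof}

For example, take $U=2$, $b=4$, $T=2$, $\tmu=1/2$, and $p=4/5$. The failed runs
alone contribute $16$ to $E[R]$, whereas~\eqref{eq:bound} equals~$8$.

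\section{Conclusion}\label{sec:con}

Under Assumption~(L) with $p>1-1/U^2$ and $\max\{\tmu,T/b\}\ge2/U$, the runtime
guarantee of Zheng and Doerr follows from two estimates for a single run: one for
the probability that it is started and one for its expected cost. Their constants
are the values of the resulting geometric series. The same two estimates handle a
bounded range of population sizes.

\end{document}
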